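# From Local to Central: On the Price of Pure Privacy in Trust Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private summation when each user trusts only its neighbors in a graph. This model lies between the local model, where nobody is trusted, and the central model, where everybody trusts a curator. Ghazi, Kumar, Manurangsi and Wang introduced it, and left open a gap of up to $\sqrt n$ between their upper and lower bounds for $n$ users. Let $\vartheta$ be the Lovász number of the square of the graph. We show that under pure privacy, at a constant privacy level, the optimal mean squared error lies between $\Omega(\vartheta)$ and $O(\vartheta^2)$ for any number of users, and that both ends are attained. Concentrated privacy always allows error $O(\vartheta)$, so the two notions can differ quadratically for a single sum. We also determine the worst-case error up to a constant factor as a function of $\vartheta$, $n$, $\varepsilon$ and $\delta$. Finally, assuming the 2-to-1 conjecture, estimating the optimal error with a smaller exponent than 2 is NP-hard. Our protocols are information-theoretic and are not computationally efficient.

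## 1 Introduction

Summation is a basic step of private learning: statistical queries, histograms and gradient updates all reduce to it. Each of $n$ users holds an integer in $\{0,\dots,\Delta\}$, and we wish to publish an $\varepsilon$-differentially private estimate of the total. If the users hand their data to a curator, Laplace noise gives mean squared error $O(\Delta^2/\varepsilon^2)$ [9].

This solution needs a party whom everybody trusts. In the local model no user trusts any other, and the error grows by a factor of $n$ [3, 7].

Ghazi, Kumar, Manurangsi and Wang [12] proposed a range of models between these two. The users are the vertices of a *trust graph*, and the data of each user must be protected from the coalition of all its non-neighbors. The empty graph gives the local model, and a star gives the central model. As an example, think of hospitals that train a joint model, where only some pairs have an agreement to share records.

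The protocol of [12] is $\varepsilon$-private and has error $2\Delta^2\gamma^*/\varepsilon^2$, where $\gamma^*$ is the fractional domination number of the graph. Their lower bound, for constant $\varepsilon$, is of order $\Delta^2$ times the largest number of disjoint closed neighborhoods. The two parameters can differ by a factor of order $\sqrt n$, and closing the gap was left open.

We answer this question in terms of $\vartheta$, the Lovász number of the square of the trust graph. A Gaussian mechanism and a second-moment lower bound both suggest that the error should be proportional to $\vartheta$. For pure privacy this turns out to be false, and we determine by how much. In detail, we prove the following.

- **A bound that does not depend on the number of users.** Every trust graph has an $\varepsilon$-private protocol with error $O(\Delta^2\vartheta^2/\varepsilon^2)$, and every protocol has error $\Omega(\Delta^2\vartheta)$. So at constant $\varepsilon$, a family of graphs matches the curator up to a constant factor if and only if $\vartheta$ is bounded on it.

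- **The exact worst case.** Over graphs with at most $n$ users and $\vartheta\le t$, the largest optimal error under $(\varepsilon,\delta)$-privacy is
$$\Theta\left(\frac{\Delta^2}{\varepsilon^2}\;t\,\min\Big\{t,\ \ln\frac{en}{t},\ \ln\frac{e\varepsilon}{\delta}\Big\}\right).$$
This holds whenever $\varepsilon\le1$, $0\le\delta\le\varepsilon/10$ and $n\ge t/\varepsilon^2$.

- **A separation for one counting query.** On some graphs, concentrated privacy allows error $O(t)$ while pure privacy requires $\Omega(t^2)$. There is no such gap in the local or central model.

- **Optimality among efficient estimates.** The number $\vartheta$ is the value of a semidefinite program. Under the 2-to-1 conjecture, it is NP-hard to distinguish graphs with optimal error $O(t)$ from graphs with optimal error $\Omega(t^2)$.

### 1.1 Related Work

The closest work is [12]. We use its model, and its linear-programming protocol forms the last layer of ours. When every two neighborhoods intersect, the general-adversary protocols of Hirt and Maurer [14] can emulate a curator. Section 6 gives graphs with constant error that cannot be split into few groups of this kind. Correlated noise has been used to approach central accuracy in other distributed models, with Gaussian noise [1, 15] and recently with pure privacy [22]. Those papers do not address the gap in [12].

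Several of our tools come from elsewhere. The parameter $\vartheta$ is due to Lovász [19]. The tail bound for lattice Gaussians goes back to Banaszczyk [2], and their use for privacy is studied in [6]. The product form of transcript probabilities is a standard tool for privacy lower bounds [3, 20].

Our hard graphs are random induced subgraphs of Frankl–Rödl graphs [11]. Shrinking a geometric graph by sampling follows Feige, Langberg and Schechtman [10], with a sampling argument in the style of [13]. Bounding an exact-inner-product operator level by level, using hypercontractivity, follows Klartag and Regev [18]. Our hardness reduction adapts that of Dinur, Mossel and Regev [8].

## 2 Problem Setting

Let $G$ be an undirected graph on a set $V$ of $n$ users, and let $N[v]$ be the closed neighborhood of $v$. User $v$ holds $x_v\in\{0,\dots,\Delta\}$. In a protocol, the users toss independent private coins and exchange messages from a countable set over private channels, for any number of rounds. Any two users may communicate, and a broadcast is a message sent to everybody. Users follow the protocol, and we make no computational assumptions. With probability one, the protocol ends with the broadcast of an estimate $Y$. Its *error* is $\max_x\mathbb E(Y-\sum_v x_v)^2$.

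The *outsiders* of $v$ are the users not in $N[v]$, together with an observer who hears all broadcasts. (The observer matters only when $N[v]=V$.) Their *view* consists of their inputs and all messages they send or receive. Let $P,P'$ be the laws of this view under two inputs that differ only at $v$. As in [12], a protocol is *$(\varepsilon,\delta)$-private* if
$$P(A)\le e^\varepsilon P'(A)+\delta$$
for every $v$, every such pair and every event $A$. When $\delta=0$ we call it *$\varepsilon$-private*, or pure. It is *$\rho$-concentrated* if instead the Rényi divergences satisfy $D_\alpha(P\|P')\le\rho\alpha$ for all $\alpha>1$. An $\varepsilon$-private protocol is $\varepsilon^2/2$-concentrated [5].

We assume $0<\varepsilon\le1$, and all hidden constants are absolute. We write $\mathrm{err}(G)$ for the infimum of the error when $\Delta=\varepsilon=1$ and $\delta=0$.

Call $u$ and $v$ *separated* if $N[u]\cap N[v]=\emptyset$. For nonempty $U\subseteq V$, let $\vartheta(U)$ be the minimum of $\|c\|^2$ over vectors $c$ and unit vectors $(e_v)_{v\in U}$ such that
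$$\langle c,e_v\rangle\ge1\ \text{ for all }v,\qquad \langle e_u,e_v\rangle=0\ \text{ for separated }u,v.$$
Then $\vartheta=\vartheta(V)$ is the Lovász number of $G^2$.

Let $\mathrm{pack}(G)$ be the largest number of pairwise separated users. Let $\gamma^*$ be the minimum of $\sum_u w_u$ over $w\ge0$ satisfying $\sum_{u\in N[v]}w_u\ge1$ for all $v$. The Lovász number lies between the independence number and the fractional clique cover number [19], and each $N[u]$ is a clique of $G^2$. Therefore
$$1\le\mathrm{pack}(G)\le\vartheta\le\gamma^*\le n.$$

Our protocols compute modulo $Q=2n\Delta$. To *round* a residue is to replace it by a closest element of $\{0,\dots,n\Delta\}$ in cyclic distance.

## 3 The Gaussian Field Protocol

We start with a protocol for concentrated privacy, which also supplies the building block for the pure case. The users draw noise values that nearly cancel, although each value remains uncertain given all the others.

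Take optimal vectors for $\vartheta(U)$. Let $K$ be the Gram matrix of the vectors $e_v/\langle c,e_v\rangle$, with its diagonal entries raised to $2$. Its off-diagonal entries lie in $[-1,1]$ and vanish on separated pairs. By Cauchy–Schwarz against $c$,
$$s^\top Ks\ \ge\ \|s\|^2+\Big(\sum_v s_v\Big)^2\Big/\vartheta(U).\tag{1}$$
Let $\mathcal D_\beta$ be the law on $\mathbb Z^U$ proportional to $\exp(-\beta s^\top Ks/2)$. Every interaction in this law involves two users who have a common trusted party. That party can enforce the interaction by rejection sampling.

> **Algorithm 1: Field$(U,\beta)$**
>
> **Parameters:** a small $\eta>0$ and a large integer $R$.
>
> 1. Each $v\in U$ draws $s_v\in\{-R,\dots,R\}$ with probability proportional to $e^{-\beta s_v^2}$, and sends it to $N[v]$.
> 2. For each non-separated pair $\{u,v\}\subseteq U$, a fixed member of $N[u]\cap N[v]$ broadcasts "accept" with probability $\exp(-\beta(K_{uv}s_us_v+R^2))$, and "reject" otherwise.
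> 3. If anybody rejects, return to step 1 with fresh coins.
> 4. Each $v\in U$ privately sets $\xi_v=s_v\bmod Q$ with probability $e^{-\eta(1+s_v^2)}$. Otherwise it draws $\xi_v$ uniformly from $\mathbb Z_Q$.

Step 4 removes the effect of the truncation on privacy. To estimate the sum, the users run Field$(V,\beta)$, broadcast $x_v+\xi_v\bmod Q$, and round the total. All proofs are in Appendix A.

**Theorem 1.** *For every $\rho>0$, the parameters can be chosen so that this protocol is $\rho$-concentrated and has error at most $13\Delta^2\vartheta/\rho$. For $0<\delta\le\varepsilon$, they can be chosen so that it is $(\varepsilon,\delta)$-private and has error at most*
$$78\,\frac{\Delta^2}{\varepsilon^2}\,\vartheta\ln\frac{e\varepsilon}{\delta}.$$

Gaussian tails are too light to give pure privacy at this error. Heavier tails are hard to produce directly, because the cancellation in (1) depends on the exponent being quadratic.

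## 4 The Ladder Protocol

To obtain heavier tails, we add Gaussian fields on coarser and coarser lattices. Two facts make this affordable.

First, the total of a field is an integer. When $\beta$ is much larger than $\vartheta$, the total is almost always zero, and its variance is $O(e^{-\beta/2\vartheta})$. Second, the log-probabilities of each user's noise still have curvature only $O(\beta)$. Such noise turns a privacy guarantee for large shifts into one for smaller shifts.

On a lattice of spacing about $2^j$ we take $\beta$ of order $j\vartheta$. Both the variances and the privacy costs are then summable over $j$. On the coarsest lattice we use the noise of [12], which is by then so rarely nonzero that its dependence on $\gamma^*$ disappears.

Below, $\mathrm{NB}_a(w)$ is the negative binomial law with generating function $\big(\frac{1-e^{-a}}{1-e^{-a}z}\big)^w$.

> **Algorithm 2: Ladder$(U)$**
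>
> **Parameters:** spacings $1=b_0,b_1,\dots,b_J$, each dividing the next; positive numbers $\beta_0,\dots,\beta_{J-1},a$; weights $w$ attaining $\gamma^*$.
>
> 1. For $j=0,\dots,J-1$, independently run Field$(U,\beta_j)$ to obtain $\xi^{(j)}$.
> 2. Each $v\in U$ splits $x_v+\sum_jb_j\xi_v^{(j)}$ into uniformly random additive shares $(y_{vu})_{u\in N[v]}$ in $\mathbb Z_Q$, and sends $y_{vu}$ to $u$.
> 3. Each $u\in V$ draws $z_u$, the difference of two independent $\mathrm{NB}_a(w_u)$ variables, and broadcasts $b_Jz_u+\sum_vy_{vu}\bmod Q$.
> 4. Return the sum of these broadcasts.

The estimate is the rounded output of Ladder$(V)$. Given a partition of $V$, we may instead run Ladder on each part and round the sum of the outputs.

**Theorem 2.** *For every trust graph, the parameters can be chosen so that the protocol is $\varepsilon$-private and has error*
$$O\left(\frac{\Delta^2}{\varepsilon^2}\;\vartheta\,\min\Big\{\vartheta,\ \ln\frac{e\gamma^*}{\vartheta}\Big\}\right).$$
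*Moreover, for every partition $V=U_1\cup\dots\cup U_m$ there is an $\varepsilon$-private protocol with error $O\big(\Delta^2\varepsilon^{-2}\sum_i\vartheta(U_i)^2\big)$.*

Since $\vartheta\ln(e\gamma^*/\vartheta)\le\gamma^*$, this is never worse than the bound of [12], up to a constant.

## 5 Lower Bounds

### 5.1 All Graphs

Our first bound replaces the packing number in the lower bound of [12] by $\vartheta$.

**Theorem 3.** *On every trust graph, every $(\varepsilon,\delta)$-private protocol with $\delta\le1/4$ has error at least $\Delta^2\vartheta/10$.*

Together with Theorem 2, this gives
$$\vartheta/10\ \le\ \mathrm{err}(G)\ \le\ O(\vartheta^2).\tag{2}$$

### 5.2 Worst-Case Graphs

Our main lower bound shows that each of the extra factors in Theorems 1 and 2 is necessary.

**Theorem 4.** *Let $0\le\delta\le\varepsilon/10$, and let $t\ge1$ and $n\ge t/\varepsilon^2$ be integers. There is a trust graph with at most $n$ users and $\vartheta\le t$ on which every $(\varepsilon,\delta)$-private protocol has error*
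$$\Omega\left(\frac{\Delta^2}{\varepsilon^2}\;t\,\min\Big\{t,\ \ln\frac{en}{t},\ \ln\frac{e\varepsilon}{\delta}\Big\}\right).$$

Theorems 1 and 2 match this bound, because $\gamma^*\le n$ and $x\ln(en/x)$ increases on $[1,n]$. For $\Delta=\varepsilon=1$ and $n=2^t$, we obtain a graph with $\mathrm{err}(G)=\Omega(t^2)$ on which a $\frac12$-concentrated protocol has error at most $26t$.

The hard graphs come from the following construction. Given a graph $F$ and an integer $k$, the trust graph $G(F,k)$ contains:

- a clique $B_i$ of $k$ users for each vertex $i$ of $F$;
- a *helper* adjacent to all of $B_i\cup B_j$, for each pair of distinct non-adjacent vertices $i,j$;
- all edges between helpers.

Members of $B_i$ and $B_j$ are separated exactly when $ij$ is an edge of $F$. If the vertices of $F$ carry unit vectors $a_i$ with $\langle a_i,a_j\rangle=-1/r$ on every edge, then $G(F,k)$ has
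$$\vartheta\le r+2.\tag{3}$$
To see this, assign $(1,\sqrt r\,a_i,0)/\sqrt{r+1}$ to the members of $B_i$ and $(0,0,1)$ to the helpers, and take $c=(\sqrt{r+1},0,1)$.

We choose $F$ with $r=O(\kappa)$ so that even sets containing only about an $e^{-\kappa}$ fraction of the vertices span a constant multiple of their expected share of the edges. We give each clique a common bit, with $k\approx\kappa/\varepsilon$.

Flipping one bit while keeping the outsiders' view fixed shifts the estimation error by $k\Delta$. Privacy bounds the likelihood ratio of this operation only by $e^\kappa$. However, the ratios of separated cliques are conditionally independent, and the density of $F$ then bounds the second moment of the *average* ratio by a constant. So the error cannot concentrate on a scale much smaller than $k\Delta$.

## 6 Examples

We now evaluate the bounds on a few families, with $\Delta=\varepsilon=1$.

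First, arrange the users in a square grid, and let each trust its row and column. This is the gap example of [12], with $\mathrm{pack}(G)=1$ and $\gamma^*=\Omega(\sqrt n)$. No two users are separated, so $\vartheta=1$ and $\mathrm{err}(G)=\Theta(1)$. For $t$ disjoint copies, the partition bound in Theorem 2 gives $\mathrm{err}(G)=\Theta(t)=\Theta(\vartheta)$. Thus the lower end of (2) is attained.

Second, let $F$ join the vectors of $\{\pm1\}^D$ whose inner product is $-D/2$, where $8$ divides $D$. Its chromatic number is $2^{\Omega(D)}$ [11]. Splitting the users of $G(F,1)$ into groups without separated pairs therefore takes $n^{\Omega(1)}$ groups. Yet $\vartheta\le4$ by (3), and Ladder has constant error.

Third, let $F$ be a uniformly random graph on $N$ vertices. With high probability, $G(F,1)$ has packing number $O(\log N)$, $\gamma^*\ge N/2$, and $\vartheta=\Theta(\sqrt N)$ by [16]. Its optimal error lies between $\Omega(\sqrt N)$ and $O(\sqrt N\log N)$. Both bounds of [12] are polynomially far from this value.

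## 7 Hardness of Narrowing the Gap

Both ends of (2) are attained, so no function of $\vartheta$ gives a sharper estimate. One might still hope for a different linear or semidefinite program that does. A standard conjecture rules this out.

A *2-to-1 game* is an edge-weighted bipartite graph with sides $A,B$ and a 2-to-1 map $\psi_e:[2\ell]\to[\ell]$ on each edge $e=(a,b)$. A labeling satisfies $e$ if $\psi_e$ sends the label of $a$ to the label of $b$. The *2-to-1 conjecture*, with perfect completeness [17, 8], states that for every $\zeta>0$ there is an $\ell$ for which the following two cases are NP-hard to distinguish: some labeling satisfies all edges, or no labeling satisfies more than a $\zeta$ fraction of the weight.

**Theorem 5.** *Assume the 2-to-1 conjecture. There is a constant $C$ such that, for every sufficiently large integer $\kappa$, it is NP-hard to distinguish $\mathrm{err}(G)\le C\kappa$ from $\mathrm{err}(G)\ge\kappa^2/512$.*

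Under the conjecture and $\mathrm P\ne\mathrm{NP}$, it follows that no polynomial-time computable parameter $\varphi(G)$ satisfies $\Omega(\varphi)\le\mathrm{err}(G)\le O(\varphi^{p})$ with $p<2$.

## 8 Discussion

We have characterized the families of trust graphs on which pure privacy matches a curator, and found the worst-case error for each value of the Lovász number. On an individual graph our bounds can differ by a factor of order $\min\{\vartheta,\ln(e\gamma^*/\vartheta)\}$ at constant $\varepsilon$. Theorem 5 is evidence that no efficient constant-factor formula exists.

Several questions remain. First, Algorithm 1 does not use the inputs and can be run in advance, but its expected number of rounds may be exponential or worse. We do not know the best error attainable with polynomial communication. Second, we assume that users follow the protocol, and rejection sampling is vulnerable to those who do not. Third, Theorem 2 can be applied coordinatewise to gradients, but we have not determined the optimal dependence on their dimension.

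## References

[1] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. *ICML*, 2024.

[2] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.

[3] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. *CRYPTO*, 2008.

[4] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[5] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[6] C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. *NeurIPS*, 2020.

[7] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. *ESA*, 2012.

[8] I. Dinur, E. Mossel, O. Regev. Conditional hardness for approximate coloring. *SIAM J. Comput.*, 2009.

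[9] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[10] U. Feige, M. Langberg, G. Schechtman. Graphs with tiny vector chromatic numbers and huge chromatic numbers. *SIAM J. Comput.*, 2004.

[11] P. Frankl, V. Rödl. Forbidden intersections. *Trans. Amer. Math. Soc.*, 1987.

[12] B. Ghazi, R. Kumar, P. Manurangsi, S. Wang. Differential privacy on trust graphs. arXiv:2410.12045, 2024.

[13] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[14] M. Hirt, U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. *J. Cryptology*, 2000.

[15] H. Imtiaz, J. Mohammadi, A. D. Sarwate. Distributed differentially private computation of functions with correlated noise. arXiv:1904.10059, 2019.

[16] F. Juhász. The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs. *Combinatorica*, 1982.

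[17] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[18] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

[19] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 1979.

[20] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] M. Pathegama, S. Avasarala, V. R. Cadambe, J. Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476, 2026.

## A Proofs

### A.1 Proof of Theorem 1

We need two lemmas. The first controls the total of a field, and the second describes what the outsiders know about one of its coordinates.

**Lemma 1.** *Let $s\sim\mathcal D_\beta$ and $S=\sum_vs_v$. Then $\mathbb ES=0$ and $\mathbb ES^2\le\vartheta(U)/\beta$. If $\beta\ge2\vartheta(U)$, then also $\mathbb ES^2\le3e^{-\beta/(2\vartheta(U))}$.*

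*Proof.* The mean vanishes by symmetry. A Gaussian has a positive Fourier transform, so Poisson summation shows that $\sum_s\exp(-\beta(s-y)^\top K(s-y)/2)$ is largest at $y=0$. Completing the square gives
$$\mathbb Ee^{\lambda S}\le\exp\big(\lambda^2\,\mathbf 1^\top K^{-1}\mathbf 1/(2\beta)\big).$$
Substituting $K^{-1}\mathbf 1$ in (1) gives $\mathbf 1^\top K^{-1}\mathbf 1\le\vartheta(U)$. This proves the first variance bound. It also gives $\Pr(|S|\ge i)\le2p^{i^2}$, where $p=e^{-\beta/(2\vartheta(U))}$. Since $S$ is an integer, for $p\le1/e$ we obtain
$$\mathbb ES^2=\sum_{i\ge1}(2i-1)\Pr(|S|\ge i)\le2\sum_{i\ge1}(2i-1)p^{i^2}\le3p.\qquad\square$$

Call a positive function $q$ on $\mathbb Z$ *$\sigma$-smooth* if
$$q(z-1)\,q(z+1)\ge e^{-\sigma}q(z)^2\quad\text{for all }z.$$
Equivalently, $\ln q(z)+\sigma z^2/2$ is a convex sequence. We regard functions on $\mathbb Z_Q$ as periodic functions on $\mathbb Z$. Translation preserves smoothness. By Cauchy–Schwarz, so do convergent positive linear combinations.

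Let $\mathcal O_v$ consist of all data from the failed attempts in Algorithm 1, together with the final values $(s_u,\xi_u)_{u\ne v}$. It determines every message that the outsiders of $v$ see during the algorithm.

**Lemma 2.** *For all $\beta,\tau>0$ there are $\eta,R$ such that Field$(U,\beta)$ terminates almost surely and has the following properties.*

*(a) The law of $\xi$ is within total variation distance $\tau$ of $\mathcal D_\beta$ reduced modulo $Q$.*

*(b) For every $v\in U$ and every value of $\mathcal O_v$, the conditional law of $\xi_v$ is $3\beta$-smooth.*

*Proof.* Each attempt succeeds with the same positive probability. The accepted vector has law $\mathcal D_\beta$ conditioned on $[-R,R]^U$. For a vector drawn from $\mathcal D_\beta$, the probability that step 4 discards some coordinate is at most $\eta\sum_v\mathbb E(1+s_v^2)$. Fix $\eta\le\beta/4$ so that this is at most $\tau/2$. Then (a) holds for all large $R$.

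Given $\mathcal O_v$, the law of $s_v$ is $p(s)=e^{-\beta(s-\mu)^2}/Z_\mu$ on $\{-R,\dots,R\}$, where $\mu=-\frac12\sum_{u\ne v}K_{uv}s_u$ and $Z_\mu$ is the normalizer. The law of $\xi_v$ is therefore
$$q(z)=\frac{d_\mu}{Q}+\sum_{s\equiv z,\ |s|\le R}\frac{e^{-\beta(s-\mu)^2-\eta(1+s^2)}}{Z_\mu},$$
where $d_\mu\ge1-e^{-\eta}$ is the probability of discarding $s_v$. We compare $q$ with a function $\tilde q$, defined in two cases.

If $|\mu|\le R$, obtain $\tilde q$ by dropping the restriction $|s|\le R$. Since $Z_\mu\ge e^{-\beta}$,
$$|q-\tilde q|\le e^\beta\sum_{|s|>R}e^{-\eta s^2}.$$

If $|\mu|>R$, let $\tilde q=d_\mu/Q$. Now $p$ is monotone, so $p(s)\le2/R$ for $|s|\le R/2$. Hence
$$|q-\tilde q|\le\frac2R\sum_{s\in\mathbb Z}e^{-\eta s^2}+e^{-\eta R^2/4}.$$

In both cases $\tilde q$ is $2(\beta+\eta)$-smooth, because constants and the Gaussian summands are. Both bounds tend to zero as $R\to\infty$, uniformly in $\mu$, while $q$ and $\tilde q$ are at least $(1-e^{-\eta})/Q$. So for large $R$ we have $|\ln(q/\tilde q)|\le\beta/8$. Then $q$ is smooth with parameter $2(\beta+\eta)+\beta/2\le3\beta$. $\square$

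We also record the cost of rounding. Suppose that, outside an event of probability $\tau$, the total is congruent to $\sum_vx_v+X$ for an integer random variable $X$. Off that event, the triangle inequality puts the rounded value within cyclic distance $2|X|$ of the true sum. Cyclic and ordinary distance agree on $\{0,\dots,n\Delta\}$. Hence
$$\text{error}\ \le\ 4\,\mathbb EX^2+\tau n^2\Delta^2.\tag{4}$$

*Proof of Theorem 1.* Take $\beta=\rho/(3\Delta^2)$. By Lemma 1, Lemma 2(a) and (4), the error is at most $13\Delta^2\vartheta/\rho$ when $\tau$ is small.

Fix $v$ and the other inputs. The law of $\mathcal O_v$ does not depend on $x_v$, and given $\mathcal O_v$ the view is a function of $x_v+\xi_v$. Let $q$ be the conditional law of $\xi_v$, and take integers $k\ge1$ and $|h|\le\Delta$. Convexity of $\ln q(z)+3\beta z^2/2$ at the points $z-h$, $z$, $z+kh$ gives
$$\frac{q(z)^{k+1}}{q(z-h)^k}\le q(z+kh)\,e^{3\beta h^2k(k+1)/2}.$$
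Summing over $z\in\mathbb Z_Q$ and averaging over $\mathcal O_v$ yields $D_{k+1}\le\rho(k+1)/2$. For real $\alpha>1$, monotonicity gives $D_\alpha\le D_{\lceil\alpha\rceil}\le\rho\alpha$.

For the second claim, put $L=\ln(e\varepsilon/\delta)$, $\rho=\varepsilon^2/(6L)$ and $\lambda=2L/\varepsilon\ge2$. Then $\rho(\lambda+1)\le\varepsilon/2$. Writing $\mathcal L=\ln(dP/dP')$, every event $A$ satisfies
$$P(A)-e^\varepsilon P'(A)\le\mathbb E_P(\mathcal L-\varepsilon)_+\le\frac1\lambda\mathbb E_Pe^{\lambda(\mathcal L-\varepsilon)}\le\frac1\lambda e^{\lambda(\rho(\lambda+1)-\varepsilon)}\le\frac{e^{-L}}\lambda\le\delta.\qquad\square$$

### A.2 Proof of Theorem 2

Call a law $p$ on $\mathbb Z_Q$ *$\lambda$-flat* if $p(z\pm1)\le e^\lambda p(z)$ for all $z$. The following lemma carries this property from one lattice to the next.

**Lemma 3.** *Let $W$ and $\xi$ be independent elements of $\mathbb Z_Q$, whose laws are $\lambda$-flat and $\sigma$-smooth respectively. For every integer $r\ge1$, the law of $\xi+rW$ is $\big(\lambda/r+\sigma(r-1)/2\big)$-flat.*

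*Proof.* Let $p,q$ be the two laws, and let $f(z)=\sum_wp(w)q(z-rw)$. Then
$$f(z+r)=\sum_wp(w+1)q(z-rw)\le e^\lambda f(z).$$
Also, $f$ is $\sigma$-smooth, being a mixture of translates of $q$. So the increments $d_i=\ln f(z+i+1)-\ln f(z+i)$ satisfy $d_i\ge d_0-\sigma i$. Summing over $0\le i<r$ gives $\lambda\ge rd_0-\sigma r(r-1)/2$, which is the required bound on $d_0$. The argument for $z-1$ is symmetric. $\square$

*Proof of Theorem 2.* We analyze Ladder$(U)$ for general parameters, and then choose them.

**Privacy.** Fix $v\in U$ and the other inputs. Condition on $\mathcal O_v$ from every field, on all shares sent by users other than $v$, and on $z_u$ for $u\notin N[v]$. The law of these data does not depend on $x_v$.

Given these data, the view is a function of the tuple $(y_{vu}+b_Jz_u)_{u\in N[v]}$. As in [12], this tuple is uniform subject to its sum. The sum equals $x_v+W_0$, where $r_j=b_{j+1}/b_j$ and
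$$W_J=\sum_{u\in N[v]}z_u,\qquad W_j=\xi_v^{(j)}+r_jW_{j+1}\pmod Q.$$
The variables $W_J,\xi_v^{(0)},\dots,\xi_v^{(J-1)}$ remain independent under the conditioning.

Since $\sum_{u\in N[v]}w_u\ge1$, the variable $W_J$ is distributed as the sum of a variable with law proportional to $e^{-a|z|}$ and an independent one. So it is $a$-flat. By Lemma 2(b) and repeated use of Lemma 3, $W_0$ is $\lambda_0$-flat with
$$\lambda_0=\frac a{b_J}+\frac32\sum_{j=0}^{J-1}\frac{\beta_j(r_j-1)}{b_j}.\tag{5}$$
The protocol is therefore $\varepsilon$-private whenever $\lambda_0\le\varepsilon':=\varepsilon/\Delta$.

**Noise.** By Lemma 2(a), outside an event of arbitrarily small probability, the output is congruent to $\sum_{v\in U}x_v+X$ with
$$X=\sum_{j<J}b_jS_j+b_J\sum_uz_u.$$
Here the $S_j$ are totals of independent draws from $\mathcal D_{\beta_j}$. All terms are independent and centered. For $a\ge2$, the variance of $z_u$ is $2w_ue^{-a}/(1-e^{-a})^2\le3w_ue^{-a}$. Thus
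$$\mathbb EX^2\le\sum_{j<J}b_j^2\,\mathbb ES_j^2+3b_J^2\gamma^*e^{-a}.\tag{6}$$

In both choices below we set $b_1=B$ and $\beta_0=\varepsilon'/(3B)$. The term $j=0$ then contributes at most $\varepsilon'/2$ to (5), and at most $3\vartheta(U)B/\varepsilon'$ to (6).

**First choice.** Let $U=V$ and $L=\ln(e\gamma^*/\vartheta)\ge1$. Take $J=1$, $a=2L$ and $B=\lceil4L/\varepsilon'\rceil$. Then $\lambda_0\le\varepsilon'$. Since $\gamma^*=\vartheta e^{L-1}$,
$$\mathbb EX^2\le3\vartheta B/\varepsilon'+3B^2\vartheta e^{-L-1}=O(\vartheta L/\varepsilon'^2).$$

**Second choice.** Write $\theta=\vartheta(U)\ge1$, and let $J\ge1$ be least with $4^Jn\,e^{-2^J}\le1$. Take
$$B=\lceil52\theta/\varepsilon'\rceil,\qquad b_j=2^{j-1}B\quad\text{and}\quad\beta_j=4\theta j\quad(j\ge1),\qquad a=2^J.$$
Since $\sum_{j\ge1}j2^{1-j}=4$, equation (5) gives
$$\lambda_0\le\frac{\varepsilon'}2+\frac{24\theta+2}B\le\varepsilon'.$$
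The last bound of Lemma 1 gives $\mathbb ES_j^2\le3e^{-2j}$ for $j\ge1$. So by (6),
$$\mathbb EX^2\le\frac{3\theta B}{\varepsilon'}+\frac34B^2\sum_{j\ge1}\Big(\frac4{e^2}\Big)^j+\frac34B^2=O(\theta^2/\varepsilon'^2).$$

Taking the better choice for $U=V$ and applying (4) proves the first claim.

For a partition, run the second choice independently on each part. Each input enters only one run, so privacy is preserved. The noise totals are independent and centered, so their variances add. One application of (4) proves the second claim. $\square$

### A.3 Proof of Theorem 3

We use a setup that also serves for Theorem 4. Choose disjoint *blocks* $B_i$ of $k$ users each, such that all members of $B_i$ have the same closed neighborhood $T_i$. Draw independent uniform bits $\sigma_i$. Give input $\Delta\sigma_i$ to the members of $B_i$, and input $0$ to all other users.

Let $\omega$ consist of the bits and the complete transcript. Let $\omega_i$ consist of $\sigma_i$ and the messages with both endpoints in $T_i$. Write $\omega_{-i}$ for the rest of $\omega$, which includes the estimate $Y$, and put
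$$p_i(b)=\Pr(\sigma_i=b\mid\omega_{-i}).$$

The messages in $\omega_{-i}$ are exactly those seen by the outsiders of $B_i$. Changing the $k$ inputs one at a time shows that the laws of $\omega_{-i}$ given $\sigma_i=0$ and given $\sigma_i=1$ are $(k\varepsilon,\delta_k)$-indistinguishable, where
$$\delta_k=\delta\,\frac{e^{k\varepsilon}-1}{e^\varepsilon-1}\le\frac\delta\varepsilon\,(e^{k\varepsilon}-1).\tag{7}$$

**Lemma 4.** *Suppose $T_i\cap T_j=\emptyset$, and let $\omega_{-ij}$ be $\omega$ without $\omega_i$ and $\omega_j$. Then $p_i$ and $p_j$ are functions of $\omega_{-ij}$. Given $\omega_{-ij}$, the bits $\sigma_i,\sigma_j$ are independent, with laws $p_i,p_j$.*

*Proof.* The users have independent coins. So the probability of a transcript given the inputs is a product with one factor per user, which depends only on that user's input and on the messages it sends or receives. Only the factors of users in $T_i$ involve $\omega_i$, and only those of users in $T_j$ involve $\omega_j$. Hence $\omega_i$ and $\omega_j$ are independent given $\omega_{-ij}$, and both claims follow. $\square$

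*Proof of Theorem 3.* Suppose that $k\varepsilon\le1$ and $\delta_k\le1/4$, and let $U$ contain one member of each block. We show that
$$\text{error}\ \ge\ k^2\Delta^2\vartheta(U)/10.\tag{8}$$
The theorem is the case in which every user is its own block.

Work in $L^2$, and put $r_i=\sigma_i-p_i(1)$ and $Z=\sum_i\sigma_i-Y/(k\Delta)$. By Lemma 4, $r_i$ and $r_j$ are orthogonal for separated blocks. Since $Z-\sigma_i$ is a function of $\omega_{-i}$, we have $\mathbb E[Zr_i]=\|r_i\|^2$.

By (7), any guess of $\sigma_i$ from $\omega_{-i}$ is wrong with probability at least $(1-\delta_k)/(1+e)$. Hence
$$\|r_i\|^2=\mathbb E[p_i(0)p_i(1)]\ge\tfrac12\mathbb E\min\{p_i(0),p_i(1)\}\ge\frac{3}{8(1+e)}\ge\frac1{10}.$$
The vectors $e_i=r_i/\|r_i\|$ and $c=\sqrt{10}\,Z$ are therefore feasible for $\vartheta(U)$. So $10\,\mathbb EZ^2\ge\vartheta(U)$, which gives (8). $\square$

### A.4 Proof of Theorem 4

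Call a graph $F$ *$\kappa$-dense* if there are distributions $\pi$ on its vertices and $\nu$ on its edges such that every $f:V(F)\to[0,1]$ satisfies
$$\mathbb E_{ij\sim\nu}\,f(i)f(j)\ \ge\ \tfrac14(\mathbb E_\pi f)^2-e^{-2\kappa}.\tag{9}$$
The proof uses three lemmas. The first shows that density forces a large error. The second proves a density estimate on the hypercube, and the third transfers it to a graph of the right size.

**Lemma 5.** *Let $F$ be $\kappa$-dense, $k\varepsilon\le\kappa$ and $\delta\le\varepsilon e^{-\kappa}/4$. On the disjoint union of $m$ copies of $G(F,k)$, every $(\varepsilon,\delta)$-private protocol has error at least $mk^2\Delta^2/512$.*

*Proof.* Use the cliques $B_i$ of all the copies as blocks. Let $\Pi$ consist of the messages that do not stay within a single copy, including those to the observer. Let $S_c$ be the sum of the bits in copy $c$. The product form in the proof of Lemma 4 shows that $S_1,\dots,S_m$ are independent given $\Pi$. Since $\Pi$ determines $Y$,
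$$\text{error}\ \ge\ k^2\Delta^2\sum_c\mathbb E\big(S_c-\mathbb E[S_c\mid\Pi]\big)^2.$$

Fix a copy. Put $Z=S_c-\mathbb E[S_c\mid\Pi]$, $I=[-\frac12,\frac12)$ and $\zeta=\Pr(Z\notin I)$. Since $\mathbb EZ^2\ge\zeta/4$, it suffices to prove $\zeta\ge1/128$. We may assume $\zeta\le1/8$. For the blocks of this copy, define
$$f_i=\mathbf 1\{\sigma_i=1\}\,\min\Big\{\frac{p_i(0)}{p_i(1)},\ e^\kappa\Big\},\qquad\bar f=\sum_i\pi(i)f_i.$$

If $ij$ is an edge of $F$, Lemma 4 gives $\mathbb E[f_if_j]\le\mathbb E[p_i(0)p_j(0)]\le1$. Apply (9) to the function $i\mapsto e^{-\kappa}f_i$ at each $\omega$, and take expectations. This yields
$$\mathbb E\bar f^{\,2}\le4\big(\mathbb E_{ij\sim\nu}\mathbb E[f_if_j]+1\big)\le8.$$

On the other hand, $Z-\sigma_i$ is a function of $\omega_{-i}$. Therefore
$$\begin{aligned}\mathbb E\big[f_i\,\mathbf 1\{Z-1\in I\}\big]&=\mathbb E\big[\mathbf 1\{Z-\sigma_i\in I\}\min\{p_i(0),e^\kappa p_i(1)\}\big]\\&\ge\Pr(\sigma_i=0,\ Z\in I)-\mathbb E\big(p_i(0)-e^\kappa p_i(1)\big)_+\\&\ge\tfrac12-\zeta-\tfrac12\delta_k\ \ge\ \tfrac14.\end{aligned}$$
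The last line uses (7), which gives $\delta_k\le1/4$.

The event $\{Z-1\in I\}$ has probability at most $\zeta$. Averaging over $i\sim\pi$ and applying Cauchy–Schwarz, we obtain $1/16\le\zeta\,\mathbb E\bar f^{\,2}\le8\zeta$. $\square$

For the next two lemmas, fix an integer $\kappa\ge1$, and put $h=2\kappa$, $r=200h$ and $D=r^2$. Let $\mathcal E$ be the group of vectors in $\{\pm1\}^D$ with an even number of negative entries. Write $x\sim y$ if $\langle x,y\rangle=-r$.

This relation says that the coordinatewise product $xy$ has $(D+r)/2$ negative entries, which is an even number. So two independent uniform elements of $\mathcal E$ are related with probability
$$q=2^{1-D}\binom D{(D+r)/2}\ge2^{-D}\binom D{D/2}\ge\frac1{2r}.$$
Here we used that the ratio of the two binomial coefficients is $\prod_{i=1}^{r/2}\big(1-\frac{2i-1}{D/2+i}\big)\ge\frac12$.

**Lemma 6.** *For all $f,g:\mathcal E\to[0,1]$,*
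$$\mathbb E[f(x)g(y)\mid x\sim y]\ \ge\ \tfrac12\,\mathbb Ef\,\mathbb Eg-e^{-h}.$$

*Proof.* We may assume that $\mathbb Ef,\mathbb Eg\ge e^{-h}$, since otherwise the right side is negative.

The characters of $\mathcal E$ are the monomials $\chi_S$, with $S$ identified with its complement. Choose representatives with $|S|\le D/2$. The left side equals $\sum_S\lambda_{|S|}\hat f(S)\hat g(S)$, where $\lambda_{|S|}=\mathbb E\chi_S(z)$ for a uniform $z$ with coordinate sum $-r$. The empty set contributes $\mathbb Ef\,\mathbb Eg$. We bound the remaining terms in two ranges.

*Levels $1\le j\le4h$.* By symmetry, $\binom Dj\lambda_j$ is the coefficient of $u^j$ in $(1-u^2)^{(D-r)/2}(1-u)^r$. Its absolute value is at most $u^{-j}e^{Du^2/2+ru}$ for every $u>0$. Taking $u=\sqrt j/r$ and using $\binom Dj\ge(D/j)^j$, we get
$$|\lambda_j|\le\big(e^{3/2}\sqrt j/r\big)^j.$$

Let $\varphi$ equal $2f/\mathbb Ef$ on $\mathcal E$ and $0$ on the rest of the cube. It has mean $1$, it is at most $e^{2h}$, and $\hat\varphi(S)=\hat f(S)/\mathbb Ef$. For $\theta\in[0,1]$, the hypercontractive inequality [21] gives
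$$\sum_S\theta^{|S|}\hat\varphi(S)^2\le\|\varphi\|_{1+\theta}^2\le e^{4h\theta}.$$
With $\theta=j/(4h)$, this yields $\sum_{|S|=j}\hat f(S)^2\le(4eh/j)^j(\mathbb Ef)^2$, and likewise for $g$. By Cauchy–Schwarz, level $j$ contributes at most
$$(4e^{5/2}h/r)^j\,\mathbb Ef\,\mathbb Eg\le4^{-j}\,\mathbb Ef\,\mathbb Eg$$
in absolute value. These levels together contribute at most $\frac13\mathbb Ef\,\mathbb Eg$.

*Levels $4h<j\le D/2$.* Parseval's identity gives $\sum_S\lambda_{|S|}^2=1/q\le2r$. The number of representatives of size $j$ is at least $\frac12\binom D{4h}\ge\frac12(50r)^{4h}$. Hence $|\lambda_j|\le(50r)^{-h}$. Also,
$$\sum_S|\hat f(S)\hat g(S)|\le\sqrt{\mathbb Ef\,\mathbb Eg}\le e^h\,\mathbb Ef\,\mathbb Eg.$$
So these levels contribute at most $\frac16\mathbb Ef\,\mathbb Eg$ in absolute value. Adding the two ranges proves the lemma. $\square$

**Lemma 7.** *There is a $\kappa$-dense graph on $e^{O(\kappa)}$ vertices that carry unit vectors with inner product $-1/(400\kappa)$ on every edge.*

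*Proof.* Let $s=\lceil64r^2e^{2h}\rceil$ and $N=s^3$, so that $4s^{-1/2}\le qe^{-h}$. Draw $x_1,\dots,x_N$ independently and uniformly from $\mathcal E$, and join $i$ to $j$ when $x_i\sim x_j$. The unit vectors $x_i/r$ have inner product $-1/r$ on every edge.

Put $A(x,y)=q/2-\mathbf 1\{x\sim y\}\in[-1,1]$. By Lemma 6, $\mathbb E[A(x,y)f(x)g(y)]\le qe^{-h}$ for all $f,g:\mathcal E\to[0,1]$. We claim that, with probability greater than $1/2$,
$$\max_{f,g\in[0,1]^N}\ \frac1{N^2}\sum_{i,j}A(x_i,x_j)f_ig_j\ \le\ 2qe^{-h}.\tag{10}$$

The maximum is attained at vectors $f,g\in\{0,1\}^N$. Let $u(x)=\frac1N\sum_jA(x,x_j)g_j$, and let $\tilde u$ be the same average over $s$ independent uniform indices. Each value of $\tilde u$ has variance at most $1/s$, so some choice of the indices satisfies
$$\frac1N\sum_i|u(x_i)-\tilde u(x_i)|\le s^{-1/2}.$$
Since $u\mathbf 1\{\tilde u>0\}\ge u_+-|u-\tilde u|$, replacing $f_i$ by $\mathbf 1\{\tilde u(x_i)>0\}$ lowers the objective by at most $s^{-1/2}$. We then replace $g$ in the same way. The result is a pair of functions on $\mathcal E$, specified by $2s$ indices, the sample points at those indices, and $2s$ bits.

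There are at most $(2N)^{2s}$ choices of indices and bits. Fix one, and condition on the sample points it names. The two functions are now fixed, so the objective has conditional mean at most $qe^{-h}+(4s+1)/N$. Changing one other sample point changes it by at most $4/N$. By McDiarmid's inequality, it exceeds its mean by $s^{-1/2}$ with probability at most $e^{-s^2/8}$.

Since $s>10^8$, we have $(2N)^{2s}e^{-s^2/8}<1/2$ and $(4s+1)/N\le s^{-1/2}$. So with probability greater than $1/2$, the maximum is at most $qe^{-h}+4s^{-1/2}$. This proves (10).

Let $q'$ be the fraction of ordered pairs that are adjacent. By Markov's inequality, $q'\le2q$ with probability at least $1/2$. Fix a sample satisfying both this and (10). Taking $f=g=\mathbf 1$ in (10) shows that $q'>0$. For uniform $\pi$ and $\nu$, taking $g=f$ gives
$$2q\;\mathbb E_\nu f_if_j\ \ge\ q'\,\mathbb E_\nu f_if_j\ \ge\ \frac q2(\mathbb E_\pi f)^2-2qe^{-h}.$$
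Dividing by $2q$ gives (9). $\square$

*Proof of Theorem 4.* Let $\Lambda\ge1$ be the minimum in the statement. For the graph $F$ of Lemma 7 and any $k\le\kappa/\varepsilon$, the graph $G(F,k)$ has at most $e^{C_1\kappa}/\varepsilon$ users, where $C_1$ is an absolute constant. Put $C_0=\max\{402,\,2C_1+1\}$.

If $\Lambda<C_0$, take $t$ disjoint cliques of size $k=\lfloor1/\varepsilon\rfloor$. This graph has at most $n$ users and $\vartheta=t$. By (7), $\delta_k\le1/4$. So (8) gives error $\Omega(t\Delta^2/\varepsilon^2)$, as required.

Otherwise, put
$$\kappa=\lfloor\Lambda/C_0\rfloor,\qquad k=\lfloor\kappa/\varepsilon\rfloor,\qquad m=\lfloor t/(402\kappa)\rfloor.$$
All three are at least $1$. Take $m$ disjoint copies of $G(F,k)$. We check three conditions.

- Placing the representations from (3) in orthogonal subspaces gives $\vartheta\le m(400\kappa+2)\le t$.
- We have $\ln(n/t)\ge\Lambda-1\ge2C_1\kappa$ and $t/\varepsilon\le\sqrt{nt}$. So the number of users is at most $te^{C_1\kappa}/\varepsilon\le n$.
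- We have $\delta\le\varepsilon e^{1-\Lambda}\le\varepsilon e^{-\kappa}/4$.

Lemma 5 now gives error at least $mk^2\Delta^2/512=\Omega(t\Lambda\Delta^2/\varepsilon^2)$. $\square$

### A.5 Proof of Theorem 5

We reduce a 2-to-1 game to a graph that is either $O(\kappa)$-colorable or $\kappa$-dense.

For a function $g$ on a finite product space with the uniform measure, let $g=\sum_Sg_S$ be its orthogonal (Efron–Stein) decomposition. Its low-degree influences are
$$I_l^{\le d}(g)=\sum_{S\ni l,\ |S|\le d}\|g_S\|^2.$$
They are convex in $g$. When $g$ takes values in $[0,1]$, each is at most $1$ and their sum is at most $d$. We use the following published result.

**Lemma 8** ([8, Theorem 3.1], with [4]). *Let $T$ be a symmetric Markov operator on a finite set $\Omega$, with norm at most $\theta<1$ on functions of mean zero. For every $\eta>0$ there are $\tau>0$ and $d$, independent of $\ell$, with the following property. If $g:\Omega^\ell\to[0,1]$ has mean $\mu$ and $I_l^{\le d}(g)<\tau$ for all $l$, then*
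$$\langle g,T^{\otimes\ell}g\rangle\ge\mu^{2/(1-\theta)}-\eta.$$

In [8], the main term is the probability that two correlated Gaussians fall in opposite half-lines of measure $\mu$. Borell's reverse hypercontractive inequality [4] bounds this probability below by $\mu^{2/(1-\theta)}$.

We need an operator for which $\theta$ is inversely proportional to the number of colors.

**Lemma 9.** *For $t>8$ there is a symmetric Markov operator $T$ on $\mathbb Z_t^2$ that moves each pair to a pair sharing no entry with it, and has norm at most $4/(t-4)$ on functions of mean zero.*

*Proof.* Write a state as $(a,a+b)$. Choose $b'$ uniformly, choose $s$ uniformly outside $E(b,b')=\{0,b,-b',b-b'\}$, and move to $(a+s,a+s+b')$. The excluded values are exactly those that make the two pairs share an entry. Since $E(b',b)=-E(b,b')$, the operator is symmetric.

For each character $\chi$ of $\mathbb Z_t$, the functions $\chi(a)\phi(b)$ form an invariant subspace, and these subspaces are orthogonal. If $\chi$ is trivial, $T$ replaces $\phi$ by its mean. Otherwise $|\mathbb E[\chi(s)\mid b,b']|\le4/(t-4)$, so $|T(\chi\phi)|\le\frac4{t-4}\mathbb E|\phi|$ pointwise. $\square$

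*Proof of Theorem 5.* Let $t=8\kappa+8$, and take $T$ from Lemma 9, with $\theta=4/(t-4)$. Then $2/(1-\theta)=2+1/\kappa$. Considering $\mu\ge e^{-\kappa}$ and $\mu<e^{-\kappa}$ separately gives
$$\mu^{2/(1-\theta)}\ge\tfrac14\mu^2-\tfrac14e^{-2\kappa}\qquad\text{for }0\le\mu\le1.\tag{11}$$
Take $\tau,d$ from Lemma 8 for $\eta=e^{-2\kappa}/4$. We start from a 2-to-1 game with soundness parameter $\zeta=\tau^2e^{-2\kappa}/(16d)$.

**The graph.** The vertex set of $F$ is $A\times\mathbb Z_t^{2\ell}$. For an edge $e$ of the game and $x\in(\mathbb Z_t^2)^\ell$, form $x^e\in\mathbb Z_t^{2\ell}$ by placing the two entries of $x_l$, in order, at the positions $\psi_e^{-1}(l)$.

Define $\nu$ as follows. Draw $b\in B$ according to the edge weights, and then two independent edges $e=(a,b)$ and $e'=(a',b)$ at $b$. Draw $x$ uniformly, and obtain $y$ by applying $T$ independently to each coordinate. Output the pair $(a,x^e),(a',y^{e'})$.

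The edges of $F$ are the pairs in the support of $\nu$, and $\pi$ is the marginal of $\nu$. The reduction outputs $G=G(F,\kappa)$. For fixed $\kappa$, this takes polynomial time.

**Satisfiable games.** Color $(a,z)$ by the entry of $z$ at the label of $a$. If $b$ has label $l$, the two ends of an edge generated at $b$ receive an entry of $x_l$ and an entry of $y_l$. These differ, so $F$ is $t$-colorable.

The color classes and the set of helpers partition the users into at most $t+1$ sets without separated pairs. Each such set has $\vartheta(U)=1$. By Theorem 2, $\mathrm{err}(G)=O(\kappa)$.

In particular, $F$ can have a loop only if the game is unsatisfiable. If it has one, the reduction instead outputs $\kappa^2$ isolated users, whose error is at least $\kappa^2/10$ by Theorem 3.

**Games of value at most $\zeta$.** Fix $f:V(F)\to[0,1]$. Put $f_a=f(a,\cdot)$ and
$$g_b(x)=\mathbb E\big[f_a(x^e)\mid b\big],$$
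where the expectation is over an edge $e=(a,b)$ at $b$. Call $b$ *bad* if $I_l^{\le d}(g_b)\ge\tau$ for some $l$. Let $p$ be the total weight of the bad vertices.

Label each bad $b$ by such an $l$. By convexity, for at least a $\tau/2$ fraction of the weight at $b$, the function $x\mapsto f_a(x^e)$ has $I_l^{\le d}\ge\tau/2$. A component of $f_a$ indexed by $S$ contributes to the component of this function indexed by $\psi_e(S)$, and $|S|\le2|\psi_e(S)|$. Hence one of the two positions $i\in\psi_e^{-1}(l)$ satisfies $I_i^{\le2d}(f_a)\ge\tau/4$.

Each $f_a$ has at most $8d/\tau$ such positions. Labeling $a$ by a random one, when one exists, satisfies at least a $p\tau^2/(16d)$ fraction of the game in expectation. Therefore $p\le e^{-2\kappa}$.

Now apply Lemma 8 and (11) to the vertices that are not bad, and then Jensen's inequality:
$$\begin{aligned}\mathbb E_{ij\sim\nu}f(i)f(j)&=\mathbb E_b\langle g_b,T^{\otimes\ell}g_b\rangle\\&\ge\tfrac14\,\mathbb E_b(\mathbb Eg_b)^2-\tfrac14e^{-2\kappa}-\eta-\tfrac p4\\&\ge\tfrac14(\mathbb E_\pi f)^2-e^{-2\kappa}.\end{aligned}$$
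So $F$ is $\kappa$-dense. Lemma 5, with $m=1$ and $k=\kappa$, gives $\mathrm{err}(G)\ge\kappa^2/512$. $\square$
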